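# Pythagoras and a Centered Coin: A Short Convergence Proof for Personalized Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scafflix algorithm of Yi, Condat and Richtárik combines local training, explicit personalization and individual stepsizes in Federated Learning. We give a short, self-contained proof of its linear convergence, with the original Lyapunov function, stepsize range, rate and noise term. After rescaling, communication preserves the difference between the model error and the control variate error, and makes these two errors orthogonal. Pythagoras' theorem then gives the next value of the Lyapunov function exactly, and the factor $1-p^2$ comes from the mean and variance of a coin flip. The proof needs no auxiliary algorithm, projector, proximity operator or fixed-point equation. We also correct a misprint in the initialization, which matters when the personalization weights are unequal.

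## 1 Introduction

In Federated Learning (FL), $n$ clients with private losses $f_i:\mathbb R^d\to\mathbb R$ train a model by exchanging messages with a server. The basic problem is

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).\tag{ERM}$$

Messages are expensive, so clients usually take several gradient steps between exchanges. This is called *Local Training* (LT).

A single model may also suit the clients poorly, which calls for *personalization*. In the formulation of Gasanov et al. (2022), client $i\in[n]:=\{1,\dots,n\}$ computes $x_i^\star:=\arg\min f_i$ and picks a weight $\alpha_i$. Together, the clients look for the solution $x^\star$ of

$$\min_{x\in\mathbb R^d}\ \tilde f(x):=\frac1n\sum_{i=1}^n f_i\big(\alpha_i x+(1-\alpha_i)x_i^\star\big).\tag{FLIX}$$

Client $i$ then deploys $\tilde x_i^\star:=\alpha_i x^\star+(1-\alpha_i)x_i^\star$.

Yi et al. (2023) solve (FLIX) with Scafflix, which communicates with probability $p$ at each iteration. Their main theorem yields a communication complexity that scales with the square root of the worst local condition number. They prove it by analyzing an auxiliary algorithm with weighted projectors, expanding the two parts of a Lyapunov function separately, and transferring the result to Scafflix. Most terms in the expansions cancel, which suggests a question:

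> *Can the convergence of Scafflix be read directly from its update rules, without producing the terms that cancel?*

In this paper, we show that it can. Let $u^t$ and $v^t$ be the rescaled errors of the models and control variates, and let $w^t$ be the model error after a gradient step with the ideal control variates. Let $\theta^t\in\{0,1\}$ indicate communication. For every realization,

$$\|u^{t+1}\|^2+\|v^{t+1}\|^2=\|w^t+(p-\theta^t)v^t\|^2+(1-\theta^t)\|v^t\|^2 .$$

Since $p-\theta^t$ has mean zero, only the standard estimate for one step of stochastic gradient descent (SGD) remains. Appendix A contains the whole proof, including that estimate.

## 2 Related work

### 2.1 Convergence proofs for Local Training methods

LT was popularized by FedAvg (McMahan et al., 2017). Scaffold (Karimireddy et al., 2020) added control variates to correct the drift of the local models. Communication acceleration was then proved by Mishchenko et al. (2022) for ProxSkip and its federated instance Scaffnew. Their Lemma 3.4 rests on firm nonexpansiveness of the proximity operator. It is the shortest earlier argument we know for a result of this type, and the closest to ours. We compare the two in Section 4.

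Later analyses cover variance reduction (Malinovsky et al., 2022), general randomized proximal updates (Condat and Richtárik, 2023) and client-dependent amounts of local work (Maranjyan et al., 2022). Hu and Huang (2023) improve the rate for small $p$ with a different Lyapunov function, and Guo et al. (2023) obtain a linear speedup in $n$. These works seek broader or sharper guarantees, whereas we seek a simpler proof of an existing one.

### 2.2 Personalized FL

Hanzely and Richtárik (2020) personalize by penalizing disagreement between local models. FLIX uses explicit mixtures instead. The Scafflix algorithm, its Lyapunov function, and the statements of Theorem 1 and Corollary 1 below are due to Yi et al. (2023). Our contributions are the proof of Theorem 1 and the treatment of the initialization in Proposition 1.

## 3 The algorithm Scafflix and its convergence analysis

The algorithm divides by $\alpha_i$, so we take $\alpha_i\in(0,1]$. A client with $\alpha_i=0$ already has its final model and only adds a constant to (FLIX).

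**Algorithm 1 (Scafflix).** Choose stepsizes $\gamma_i>0$, a probability $p\in(0,1]$, and vectors $x_i^0,h_i^0\in\mathbb R^d$ with

$$\sum_{i=1}^n\alpha_i h_i^0=0.\tag{1}$$

For $t=0,1,\dots$:

1. Each client forms $\tilde x_i^t:=\alpha_i x_i^t+(1-\alpha_i)x_i^\star$, obtains an estimate $g_i^t$ of $\nabla f_i(\tilde x_i^t)$, and sets
$$\hat x_i^t:=x_i^t-\frac{\gamma_i}{\alpha_i}(g_i^t-h_i^t).$$
2. A common coin $\theta^t\sim\mathrm{Bernoulli}(p)$ is drawn, independently of everything computed so far.
3. If $\theta^t=0$, then $x_i^{t+1}:=\hat x_i^t$ and $h_i^{t+1}:=h_i^t$.
4. If $\theta^t=1$, the clients communicate:
$$x_i^{t+1}:=\bar x^t:=\frac{\sum_j\alpha_j^2\gamma_j^{-1}\hat x_j^t}{\sum_j\alpha_j^2\gamma_j^{-1}},\qquad h_i^{t+1}:=h_i^t+\frac{p\alpha_i}{\gamma_i}(\bar x^t-\hat x_i^t).$$

We keep the three assumptions of Yi et al., each for all $i\in[n]$ and $t\ge0$. Write $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

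**Assumption 1 (Smoothness and strong convexity).** The function $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, where $0<\mu_i\le L_i$.

**Assumption 2 (Unbiasedness).** $\mathbb E[g_i^t\mid\tilde x_i^t]=\nabla f_i(\tilde x_i^t)$.

**Assumption 3 (Expected smoothness).** For some constants $A_i\ge L_i$ and $C_i\ge0$,

$$\mathbb E\big[\|g_i^t-\nabla f_i(\tilde x_i^\star)\|^2\mid\tilde x_i^t\big]\le 2A_iD_{f_i}(\tilde x_i^t,\tilde x_i^\star)+C_i .$$

**Theorem 1 (linear convergence; Yi et al., 2023, Theorem 1).** *Under Assumptions 1–3, run Algorithm 1 with $0<\gamma_i\le1/A_i$ for all $i$. Set $\gamma_{\min}:=\min_i\gamma_i$, $\zeta:=\min(\min_i\gamma_i\mu_i,\,p^2)$ and*

$$\Psi^t:=\frac{\gamma_{\min}}n\sum_{i=1}^n\left(\frac1{\gamma_i}\|\tilde x_i^t-\tilde x_i^\star\|^2+\frac{\gamma_i}{p^2}\|h_i^t-\nabla f_i(\tilde x_i^\star)\|^2\right).$$

*For all $t\ge0$,*

$$\mathbb E[\Psi^t]\le(1-\zeta)^t\Psi^0+\frac{\gamma_{\min}}{\zeta}\,\frac1n\sum_{i=1}^n\gamma_iC_i.\tag{2}$$

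The accelerated complexity follows by choosing the parameters.

**Corollary 1 (communication complexity).** *Under Assumptions 1–3, let $\epsilon>0$ and $\mu_{\min}:=\min_i\mu_i$. Reading $1/0$ as $+\infty$, set*

$$\gamma_i:=\min\Big(\frac1{A_i},\frac{\epsilon\mu_{\min}}{2C_i}\Big),\qquad K:=\max_i\max\Big(\frac{A_i}{\mu_i},\frac{2C_i}{\epsilon\mu_{\min}\mu_i}\Big),\qquad p:=\frac1{\sqrt K}.$$

*Then $\mathbb E[\Psi^T]\le\epsilon$ whenever $T\ge K\log(2\Psi^0/\epsilon)$. These $T$ iterations use $T/\sqrt K$ communication rounds in expectation.*

With exact gradients, one can take $A_i=L_i$ and $C_i=0$, so that $K=\max_iL_i/\mu_i$.

**The initialization.** The algorithm box in Yi et al. (2023) prints $\sum_ih_i^0=0$ in place of (1). Their Appendix B obtains Scafflix by substituting $\alpha_ih_i$ for $h_i$ in an algorithm whose control variates sum to zero. So (1) is the condition under which their proof applies. The two conditions agree when the $\alpha_i$ are equal, and both hold when all $h_i^0=0$. In general the weights are necessary, as the next result shows.

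**Proposition 1 (arbitrary initialization).** *In the setting of Theorem 1, drop (1) and let $s:=\sum_i\alpha_ih_i^0$.*

*(a) For every $t$ and every realization,*

$$\Psi^t\ge\frac{\gamma_{\min}\|s\|^2}{np^2\sum_i\alpha_i^2/\gamma_i}.$$

*In particular, if $s\ne0$ and all $C_i=0$, then (2) fails for large $t$.*

*(b) Theorem 1 holds for any $s$ if $x^\star$ is replaced by the minimizer of $\tilde f-\frac1n\langle s,\cdot\rangle$, both in Assumption 3 and in $\Psi^t$.*

For example, take $n=2$, $d=1$, $f_i(x)=x^2/2$, exact gradients, $\alpha=(1,\frac12)$ and $h^0=(1,-1)$. The printed condition holds, but $s=\frac12$, so $\Psi^t$ stays bounded away from zero.

## 4 Comparison with earlier proofs

There are two proofs to compare with. The first is that of Yi et al. (2023, Appendices A and B). The second adapts Mishchenko et al. (2022, Lemma 3.4), who use a single stepsize. In the variables $\alpha_ix_i/\sqrt{\gamma_i}$ and $\sqrt{\gamma_i}h_i$, Scafflix is stochastic ProxSkip with unit stepsize, regularized by the indicator function of a subspace.

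Both proofs, like ours, need the conserved sum of the control variates and the one-step SGD estimate. The table lists what else each one needs.

| | Yi et al. | Adapted ProxSkip proof | Appendix A |
|---|---|---|---|
| Preparation | Auxiliary algorithm, constrained reformulation, transfer back | Rescaling, composite reformulation, averaging written as a proximal step, fixed-point equation | Rescaling |
| Communication | Self-adjoint projectors for a weighted inner product | Firm nonexpansiveness | One inner product is zero |
| Average over the coin | Two chains of expansions with cancelling terms | Expansion and recombination of squares | Mean and variance of $\theta^t$ |

**What is borrowed.** The difference between the model and the scaled control variate is the argument of the proximity operator in ProxSkip. Our use of Pythagoras' theorem corresponds to the equality case of firm nonexpansiveness. The averaged relation (5) below appears in Yi et al. and, as an inequality, in Mishchenko et al. The SGD estimate is standard (Gower et al., 2019; Gorbunov et al., 2020). The simplification is to reach (5) through the pathwise identity (4), which we obtain from the update rules alone.

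**General regularizers.** The same route also proves Lemma 3.4 of Mishchenko et al., for any proper closed convex regularizer $\psi$. There, take $u=x-x^\star$ and $v=\frac\gamma p(h-h^\star)$, with $h^\star=\nabla f(x^\star)$. A proximal step again adds the same vector to both errors, and it ends with $-h^{t+1}\in\partial\psi(x^{t+1})$. Since $-h^\star\in\partial\psi(x^\star)$, monotonicity of $\partial\psi$ gives $\langle u^{t+1},v^{t+1}\rangle\le0$. Hence (4) and (5) hold with $\le$.

## 5 Conclusion

The convergence guarantee of Scafflix follows from one orthogonality relation, the first two moments of a coin flip, and the usual SGD estimate. Individual stepsizes and personalization weights only rescale the errors. The orthogonality relation also identifies the correct initialization of the control variates.

## A Proof of Theorem 1

Let $h_i^\star:=\nabla f_i(\tilde x_i^\star)$. Define $u^t,v^t,w^t\in\mathbb R^{nd}$ by their blocks

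$$u_i^t:=\frac{\alpha_i}{\sqrt{\gamma_i}}(x_i^t-x^\star),\qquad v_i^t:=\frac{\sqrt{\gamma_i}}p(h_i^t-h_i^\star),\qquad w_i^t:=u_i^t-\sqrt{\gamma_i}\,(g_i^t-h_i^\star).$$

Since $\sqrt{\gamma_i}\,u_i^t=\tilde x_i^t-\tilde x_i^\star$, we have $\Phi^t:=\|u^t\|^2+\|v^t\|^2=\frac n{\gamma_{\min}}\Psi^t$.

Communication changes $\sum_i\alpha_ih_i^t$ by $p\sum_i\alpha_i^2\gamma_i^{-1}(\bar x^t-\hat x_i^t)=0$. Also, $\sum_i\alpha_ih_i^\star=n\nabla\tilde f(x^\star)=0$. So (1) gives

$$\sum_i\alpha_i(h_i^t-h_i^\star)=0\qquad\text{for all }t.\tag{3}$$

**The coin.** The local step takes the pair of errors $(u^t,v^t)$ to $(w^t+pv^t,\,v^t)$. If $\theta^t=0$, this pair is $(u^{t+1},v^{t+1})$.

If $\theta^t=1$, communication adds the same vector $\frac{\alpha_i}{\sqrt{\gamma_i}}(\bar x^t-\hat x_i^t)$ to block $i$ of both errors, so their difference is unchanged. By (3), it also makes them orthogonal:

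$$\langle u^{t+1},v^{t+1}\rangle=\frac1p\Big\langle\bar x^t-x^\star,\ \sum_i\alpha_i(h_i^{t+1}-h_i^\star)\Big\rangle=0 .$$

In this case, therefore, $\Phi^{t+1}=\|u^{t+1}-v^{t+1}\|^2=\|w^t+(p-1)v^t\|^2$. The two cases together read

$$\Phi^{t+1}=\|w^t+(p-\theta^t)v^t\|^2+(1-\theta^t)\|v^t\|^2.\tag{4}$$

The coin is independent of $(w^t,v^t)$, with mean $p$ and variance $p(1-p)$. As $p(1-p)+(1-p)=1-p^2$,

$$\mathbb E[\Phi^{t+1}\mid w^t,v^t]=\|w^t\|^2+(1-p^2)\|v^t\|^2.\tag{5}$$

**The gradient step.** Let $D_i:=D_{f_i}(\tilde x_i^t,\tilde x_i^\star)\ge0$. By strong convexity,

$$\langle\tilde x_i^t-\tilde x_i^\star,\ \nabla f_i(\tilde x_i^t)-h_i^\star\rangle=D_i+D_{f_i}(\tilde x_i^\star,\tilde x_i^t)\ge D_i+\frac{\gamma_i\mu_i}2\|u_i^t\|^2 .$$

Expand $\|w_i^t\|^2$, apply Assumptions 2 and 3, and then use $\gamma_iA_i\le1$:

$$\begin{aligned}\mathbb E\big[\|w_i^t\|^2\mid\tilde x_i^t\big]&\le\|u_i^t\|^2-\big(2D_i+\gamma_i\mu_i\|u_i^t\|^2\big)+\gamma_i(2A_iD_i+C_i)\\&\le(1-\gamma_i\mu_i)\|u_i^t\|^2+\gamma_iC_i.\end{aligned}\tag{6}$$

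Taking full expectations in (5) and (6) gives

$$\mathbb E[\Phi^{t+1}]\le(1-\zeta)\,\mathbb E[\Phi^t]+\sum_i\gamma_iC_i .$$

Since $0<\zeta\le1$, we can iterate this inequality and bound the geometric sum by $1/\zeta$. Multiplying by $\gamma_{\min}/n$ yields (2). $\qquad\blacksquare$

## B Proof of Corollary 1

The parameters satisfy $\zeta=p^2=1/K=\min_i\gamma_i\mu_i\ge\gamma_{\min}\mu_{\min}$ and $\gamma_iC_i\le\epsilon\mu_{\min}/2$. So the second term of (2) is at most $\epsilon/2$. At time $T$, the first term is at most $e^{-T/K}\Psi^0\le\epsilon/2$. The expected number of communication rounds is $pT$. $\qquad\blacksquare$

## C Proof of Proposition 1

The sum $\sum_i\alpha_ih_i^t$ is conserved for any initialization, so it always equals $s$.

(a) By $\sum_i\alpha_ih_i^\star=0$ and the Cauchy–Schwarz inequality,

$$\|s\|^2=\Big\|\sum_i\alpha_i(h_i^t-h_i^\star)\Big\|^2\le\Big(\sum_i\frac{\alpha_i^2}{\gamma_i}\Big)\sum_i\gamma_i\|h_i^t-h_i^\star\|^2\le\Big(\sum_i\frac{\alpha_i^2}{\gamma_i}\Big)\frac{np^2}{\gamma_{\min}}\Psi^t .$$

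(b) The function $\tilde f-\frac1n\langle s,\cdot\rangle$ is strongly convex. With its minimizer in place of $x^\star$, the optimality condition becomes $\sum_i\alpha_ih_i^\star=s$, so (3) holds again. Appendix A uses (1) and the optimality of $x^\star$ only to obtain (3), so the rest of the proof applies unchanged. $\qquad\blacksquare$
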